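\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\boxes}{\mathcal{B}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\pb}{\textsc{Pandora's Box}}

\title{Online Pandora's Box against the Best Fixed Set:\\ Exact No-Regret and Small Constant Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online \pb, an adversary fills $n$ boxes with values in every round. A learner opens boxes at unit cost and then pays for the $k$ smallest values it has seen. Gergatsouli and Tzamos gave efficient learners that compete with the best fixed set of boxes within a factor of $3.16$ for $k=1$ and $12.64$ for general $k$. We ask whether an efficient learner has to lose any factor against this benchmark.

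When the values are $0$ or $\infty$, it does not. For every $k$ we give a polynomial-time bandit learner with vanishing regret, although the benchmark is a minimum multicover and is NP-hard to approximate within any constant. For general bounded values we obtain the factor $3/2$ for every $k$ and $1.3$ for $k=1$, and we show that $1.282$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Both upper bounds are below $e/(e-1)$, the best factor previously known for one box and a known distribution. The main tool is a potential function that turns Brewer's method from survey sampling into a lossless adaptive rounding scheme.
\end{abstract}

\section{Introduction}

\pb{}, due to Weitzman~\cite{Wei79}, models search when information has a price. There are $n$ boxes with hidden values, and opening a box costs one unit. A searcher must select $k$ of the opened boxes, and pays the opening costs plus the selected values. In the online version of Gergatsouli and Tzamos~\cite{GT22}, this is repeated for $T$ rounds with adversarial values. In their bandit setting the learner sees only the boxes that it opens.

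The simplest benchmark is the \emph{non-adaptive} one, which opens the same set of boxes in every round and chooses that set in hindsight. A learner with unlimited time can match it by treating each set as an arm of a bandit. Finding the set is hard, however. For values in $\{0,\infty\}$ it is the hitting set problem when $k=1$, and the multicover problem in general. The efficient learners of~\cite{GT22} get around this by opening different boxes in different rounds, and they lose factors between $2$ and $12.64$.

Since the learner never has to output a set, the hardness of finding one does not explain these factors. We therefore ask:
\begin{quote}
\emph{Can a polynomial-time learner have no regret, with no approximation factor, against the best fixed set of boxes? Does selecting many boxes force a larger loss than selecting one?}
\end{quote}

\subsection{Our Results}

For values in $\{0,\infty\}$, no loss is needed for any $k$. For general values some loss is needed, and selecting many boxes raises the best possible factor by at most $18\%$. In the bandit setting we give polynomial-time algorithms that are
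\begin{itemize}
\item \textbf{no regret} for selecting $k$ boxes with values in $\{0,\infty\}$;
\item \textbf{$3/2$-approximate no regret} for selecting $k$ boxes with polynomially bounded values;
\item \textbf{$1.3$-approximate no regret} for selecting $1$ box with polynomially bounded values.
\end{itemize}
For every fixed $k$, the factor \textbf{$1.282$ cannot be achieved} for general values unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (section~\ref{sec:lower}). The best factor for one box is thus determined to within $0.018$. We do not determine it exactly, and for $k\ge2$ the interval between $1.282$ and $1.5$ remains open.

The algorithms are built in three steps.
\begin{enumerate}
\item We round a fractional set of boxes with no loss, given a one-number hint: the value that the fractional solution pays in the current round (section~\ref{sec:hint}). For $0/\infty$ values the hint is $0$, so nothing needs to be known.
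\item We remove the hint (section~\ref{sec:nohint}). For $k$ boxes, the main point is that a single choice of opening rates serves a whole distribution of guesses for it. For one box a direct argument does better.
\item We learn the fractional solution online (section~\ref{sec:bandit}).
\end{enumerate}

\subsection{Comparison with Previous Work}

The table lists the best earlier factors that we know against the non-adaptive benchmark. Our roundings hold scenario by scenario, so they also apply offline, where the distribution of scenarios is given.

\begin{center}
\begin{tabular}{lccc}
\toprule
& Earlier, offline & Earlier, online~\cite{GT22} & This paper\\
\midrule
$1$ box, values $0/\infty$ & $1$ \cite{CGTTZ20} & $2$ & $1$\\
$k$ boxes, values $0/\infty$ & $4$ \cite{GT22,SXZ27} & $12.64$ & $1$\\
$1$ box & $e/(e-1)\approx1.582$ \cite{CGTTZ20} & $3.16$ & $1.3$\\
$k$ boxes & $4e/(e-1)\approx6.33$ \cite{GT22} & $12.64$ & $1.5$\\
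\midrule
Hardness, general values & $1.278$ \cite{CGTTZ20} & & $1.282$\\
\bottomrule
\end{tabular}
\end{center}

The closest work besides~\cite{GT22} is that of Chawla, Gergatsouli, Teng, Tzamos and Zhang~\cite{CGTTZ20}. For $k=1$ they observed that sampling boxes in proportion to the fractional solution loses nothing if the scenario is known, and they remove that knowledge with a ski-rental rule. Our results differ from these two papers as follows.
\begin{itemize}
\item Proportional sampling is not lossless for $k>1$, since it takes too long to collect the last few boxes of large weight. We use the draw probabilities of Brewer~\cite{Bre75}, which were designed to sample a known population with prescribed inclusion probabilities. Here the population of useful boxes is unknown, and the other boxes also cost something to draw. Our potential function accounts for both difficulties.
\item We do not reduce to ski rental as a black box, which is how we get below $e/(e-1)$. The exponential weights in section~\ref{sec:k} are still modelled on the randomized ski-rental algorithm~\cite{KMMO90}.
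\item For $k\ge2$, our algorithms choose the next box using the values seen so far in the round. The online model permits this, and our lower bound covers it, but the algorithms of~\cite{GT22,CGTTZ20} fix their order in advance. So does our algorithm for one box.
\end{itemize}
From~\cite{GT22} we take the relax-and-round framework, exploration by opening all boxes, and the use of the ellipsoid method to bound mistakes. Our lower bound refines the construction of~\cite{CGTTZ20}.

\subsection{Related Work}

Most work on correlated \pb{} concerns the stronger benchmark of a fixed \emph{order}~\cite{CGTTZ20,GT23}. Bansal, Huang and Zhu~\cite{BHZ25} obtained the optimal factor $4$ against it for one box. Section~\ref{sec:one} borrows their Poisson clocks, their time-dependent threshold, and their split of arrivals into good and bad ones. With $0/\infty$ values the fixed-order benchmark is (generalized) \textsc{Min Sum Set Cover}~\cite{FLT04,BBFT21,BZ26}. Sheng, Xu and Zhang~\cite{SXZ27} recently reached the factor $4$ for it, and its online version was studied in~\cite{FLPS20}. Factors below $4$ are NP-hard against that benchmark~\cite{FLT04}. For learning with independent values, see~\cite{GKSW24}.

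\section{Preliminaries}

We write $a^+=\max\{a,0\}$, $x(A)=\sum_{i\in A}x_i$, and $A+j$ for $A\cup\{j\}$. Running times count operations on real numbers, including exponentials, logarithms and uniform samples.

\subsection{Problem Definitions}

Let $\boxes$ be a set of $n>k$ boxes. A \emph{scenario} is a vector $c$ of nonnegative values. For $O\subseteq\boxes$ with $|O|\ge k$, let $W_c(O)$ be the sum of the $k$ smallest values in $O$, and let
\[
\cost(O,c)=|O|+W_c(O).
\]
An oblivious adversary fixes scenarios $c^1,\dots,c^T$. In round $r$ the learner opens boxes one at a time and sees their values. It stops with some set $O_r$ and pays $\cost(O_r,c^r)$. It gets no other feedback. We define
\[
\opt=\min_{B\subseteq\boxes,\,|B|\ge k}\ \sum_{r=1}^T\cost(B,c^r),
\qquad
\alpha\text{-Regret}(T)=\frac1T\Big(\E\sum_{r=1}^T\cost(O_r,c^r)-\alpha\,\opt\Big).
\]
A learner is \textbf{$\alpha$-approximate no regret} if $\alpha\text{-Regret}(T)\le o(1)$, and \textbf{no regret} if this holds with $\alpha=1$.

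\paragraph{Two kinds of values.} In the \emph{general} case, values lie in $[0,M]$ for a known $M\ge1$ that is polynomial in $n$. (In~\cite{GT22}, $M=n$.) In the \emph{$0/\infty$} case, we assume that every scenario has at least $k$ zeros, since otherwise $\opt=\infty$.

\subsection{Relaxation}

Let $X=\{x\in[0,1]^n: x(\boxes)\ge k\}$. For $x\in X$ and a scenario $c$ with finite values, put
\[
K(x)=x(\boxes),\qquad V(x,c)=\min\{c\cdot z:\ 0\le z\le x,\ z(\boxes)=k\}.
\]
The function $f_c(x)=K(x)+V(x,c)$ is the relaxation used in~\cite{CGTTZ20,GT22}. It equals $\cost(B,c)$ at the indicator vector of $B$. We have
\begin{equation}\label{eq:dual}
V(x,c)=\max_{\sigma\in\mathbb R}\Big(k\sigma-\sum_{i\in\boxes}x_i(\sigma-c_i)^+\Big),
\end{equation}
and the maximum is attained at one of the values $c_i$. Indeed, every feasible $z$ satisfies $\sum_ix_i(\sigma-c_i)^+\ge\sum_iz_i(\sigma-c_i)=k\sigma-c\cdot z$. Equality holds when $z$ fills the cheapest boxes first and $\sigma$ is the largest value that it uses. In particular, $f_c$ is convex.

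Our roundings for $k$ boxes need $0<x_i<1$. For $\delta\in(0,1]$, the point $x^\delta=(1-\delta)x+\delta\frac kn\mathbf 1$ of $X$ has this property. For values in $[0,M]$, convexity gives
\begin{equation}\label{eq:smooth}
K(x^\delta)\le K(x),\qquad V(x^\delta,c)\le V(x,c)+\delta kM.
\end{equation}

\section{Rounding with a Hint}\label{sec:hint}

Fix $x\in X\cap(0,1)^n$ and an unknown scenario $c$ with finite values. Write $K=K(x)$ and $V=V(x,c)$. We first show that an upper bound on $V$ is all that one needs to know about $c$.

\begin{theorem}\label{thm:hint}
Given $x$ and a number $g\ge V$, Algorithm~\ref{alg:hint} has expected cost at most $K+g$.
\end{theorem}

\subsection{The Potential}

For $J\subseteq\boxes$ with $|J|\le k$ and $\lambda\ge0$, define
\[
m_J=k-x(J),\qquad s_J=\frac{k-|J|}{m_J},\qquad
\sigma_J(\lambda)=\frac{\lambda-\sum_{i\in J}x_ic_i}{m_J},
\]
and
\begin{equation}\label{eq:phi}
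\phi_J(\lambda)=c(J)+(k-|J|)\,\sigma_J(\lambda)=\sum_{i\in J}(1-s_Jx_i)c_i+s_J\lambda .
\end{equation}
To interpret this, think of a fractional solution whose outstanding cost is $\lambda$ and which uses each $i\in J$ to the extent $x_i$. Select $J$ outright, and scale the rest of the solution by $s_J$ so that it fills the other $k-|J|$ places. The result costs $\phi_J(\lambda)$, and $\sigma_J(\lambda)$ is the cost per unfilled place.

Note that $m_J>0$ and $0\le s_J\le1$. Let $|J|<k$ and $j\notin J$. Then $s_{J+j}\le s_J$, because $(k-|J|)x_j\le m_J$. Also $\sigma_{J+j}-\sigma_J=x_j(\sigma_J-c_j)/m_{J+j}$, which gives the two identities
\begin{equation}\label{eq:identities}
\phi_{J+j}-\phi_J=(1-s_{J+j}x_j)(c_j-\sigma_J),
\qquad
\sigma_{J+j}-c_j=\frac{m_J}{m_{J+j}}(\sigma_J-c_j).
\end{equation}

Let $O$ be the set of opened boxes, $U=\boxes\setminus O$, and $\kappa=x(U)$. For a guess $g\ge0$, the potential is
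\[
\Psi(O,g)=|O|+\min_{J\subseteq O,\ |J|\le k}\phi_J(\kappa+g).
\]
By~\eqref{eq:phi}, it is nonnegative, and it is nondecreasing and $1$-Lipschitz in $g$. Initially $\Psi(\emptyset,g)=K+g$.

Let $\bar c$ be the $k$-th smallest value in $O$, and put
\[
\omega(\sigma)=k\sigma-\sum_{i\in O}x_i(\sigma-c_i)^+,\qquad \Lambda=\omega(\bar c),
\]
with $\bar c=\Lambda=\infty$ if $|O|<k$. We have $\omega(0)=0$, and $\omega$ has slope at least $1$ below $\bar c$. In particular $\Lambda\ge\bar c$.

Fix a minimizer $J=J(g)$ in the definition of $\Psi(O,g)$. Define a \emph{threshold} $\sigma(g)$ and, for $j\in U$, a \emph{coefficient} $a_j(g)\in[1-x_j,1]$ by
\[
\big(\sigma(g),\,a_j(g)\big)=
\begin{cases}
\big(\sigma_J(\kappa+g),\ 1-s_{J+j}x_j\big)&\text{if }|J|<k,\\
(\bar c,\ 1)&\text{if }|J|=k.
\end{cases}
\]
These quantities depend only on $x$, $g$ and the values in $O$.

\begin{lemma}[Structure of the minimizer]\label{lem:structure}
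Let $J=J(g)$ and $\sigma=\sigma(g)$.
\begin{enumerate}
\item[(a)] $\{i\in O:c_i<\sigma\}\subseteq J\subseteq\{i\in O:c_i\le\sigma\}$ and $\sigma\le\bar c$.
\item[(b)] $\omega(\sigma)=\min\{\kappa+g,\Lambda\}$.
\item[(c)] If $\kappa+g\ge\Lambda$, then $\Psi(O,g)=\cost(O,c)$.
\item[(d)] If $\sigma(g)<\sigma(g')$, then $a_j(g)\le a_j(g')$ for every $j\in U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda=\kappa+g$. Removing a box $i$ from $J$ does not lower $\phi$. By~\eqref{eq:identities}, $c_i\le\sigma_{J\setminus\{i\}}(\lambda)$, and hence $c_i\le\sigma_J(\lambda)$, for every $i\in J$.

Suppose that $|J|<k$. Adding a box $i\in O\setminus J$ does not lower $\phi$ either, so $c_i\ge\sigma$. This gives the inclusions in (a). Fewer than $k$ opened boxes have value below $\sigma$, so $\sigma\le\bar c$. The inclusions give $\omega(\sigma)=\sigma m_J+\sum_{i\in J}x_ic_i=\lambda$, and therefore $\lambda\le\Lambda$.

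Suppose that $|J|=k$. Then $J$ consists of $k$ cheapest boxes of $O$, which gives (a). Since $\bar c\le\sigma_J(\lambda)$, we get $\Lambda=\bar c\,m_J+\sum_{i\in J}x_ic_i\le\lambda$. So (b) holds in both cases.

If $\lambda>\Lambda$, we must be in the second case, and $\phi_J=W_c(O)$. This proves (c), with the case $\lambda=\Lambda$ following by continuity.

For (d), note that $\sigma(g)<\bar c$, so $|J(g)|<k$. By (a), $J(g)\subseteq J(g')$. If $|J(g')|=k$, then $a_j(g')=1$. Otherwise $s_{J(g)+j}\ge s_{J(g')+j}$.
\end{proof}

When $|J|<k$, boxes of value exactly $\sigma$ can be dropped from $J$ without changing $\phi$. So some prefix of $O$, sorted by value, is a minimizer, and the algorithms can use it.

\subsection{Opening One More Box}

The next lemma is the core of the paper. We state it for a random guess, as section~\ref{sec:k} requires.

\begin{lemma}[Drift]\label{lem:drift}
Fix $O$. Let $g\ge0$ be a discrete random variable with finite mean, and let $h_j=x_j/\E[a_j(g)]$ for $j\in U$. Then
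\[
\sum_{j\in U}h_j\,\E\big[\Psi(O+j,g)-\Psi(O,g)\big]\ \le\ \kappa-\E\big[(\min\{\kappa+g,\Lambda\}-V)^+\big].
\]
\end{lemma}

\begin{proof}
We first show that, for each fixed $g$ and $j\in U$,
\begin{equation}\label{eq:onestep}
\Psi(O+j,g)-\Psi(O,g)\le a_j(g)\,b_j(g),\qquad\text{where } b_j(g)=1-(\sigma(g)-c_j)^+ .
\end{equation}
Opening $j$ adds $1$ to $|O|$ and lowers $\kappa$ by $x_j$. We bound the new minimum by exhibiting a set. Let $J=J(g)$ and $\sigma=\sigma(g)$.
\begin{itemize}
\item If $|J|<k$ and $c_j\ge\sigma$, keep $J$. The change is at most $1-s_Jx_j\le1-s_{J+j}x_j=a_j$.
\item If $|J|<k$ and $c_j<\sigma$, use $J+j$. By~\eqref{eq:identities}, the change is at most $1-s_{J+j}x_j+a_j(c_j-\sigma)=a_jb_j$.
\item If $|J|=k$, use the $k$ cheapest boxes of $J+j$. The change is at most $1-(\bar c-c_j)^+=a_jb_j$.
\end{itemize}

By Lemma~\ref{lem:structure}(d), $(a_j(g)-a_j(g'))(b_j(g)-b_j(g'))\le0$ for all $g,g'$. Averaging over two independent copies of the guess gives $\E[a_jb_j]\le\E[a_j]\,\E[b_j]$. The left side of the lemma is therefore at most
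\[
\sum_{j\in U}x_j\,\E[b_j]=\kappa-\E\sum_{j\in U}x_j(\sigma(g)-c_j)^+ .
\]
The last sum is nonnegative. By~\eqref{eq:dual} it is also at least $\omega(\sigma(g))-V$. Lemma~\ref{lem:structure}(b) completes the proof.
\end{proof}

\begin{algorithm}[H]
\caption{Rounding with a hint}\label{alg:hint}
\KwIn{$x\in X\cap(0,1)^n$ and a guess $g\ge0$}
$O\leftarrow\emptyset$\\
\While{$\kappa+g<\Lambda$ and $O\ne\boxes$}{
Open a box $j\in U$, chosen with probability proportional to $x_j/a_j(g)$, and add it to $O$
}
Select the $k$ cheapest boxes of $O$
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:hint}]
While the loop runs, the bound of Lemma~\ref{lem:drift} is $\kappa-(\kappa+g-V)^+\le0$. So $\Psi(O,g)$ is a supermartingale that starts at $K+g$ and makes at most $n$ steps. If $O=\boxes$, then~\eqref{eq:dual} gives $\Lambda\le V\le g$. Hence $\kappa+g\ge\Lambda$ however the loop ends. By Lemma~\ref{lem:structure}(c), the final potential is the cost paid.
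\end{proof}

\begin{remark}
The weights in Algorithm~\ref{alg:hint} are
\[
\frac{x_j}{a_j}=\frac{x_j\,(k-x(J)-x_j)}{k-x(J)-(k-|J|)\,x_j}.
\]
These are Brewer's draw weights~\cite{Bre75}, with $J$ in the role of the sample drawn so far. If the values are zero or very large and $g$ is small, then $J$ is the set of zeros found so far.
\end{remark}

\section{Rounding without a Hint}\label{sec:nohint}

Both algorithms of this section run a clock $t\ge0$ inside a single round. Time itself is free, and only openings are paid for.

\subsection{Choosing $k$ Boxes}\label{sec:k}

A guess above $V$ may accept values that are too large, and a guess below $V$ may search for too long. We use a distribution of guesses that moves upward with time. Let
\[
\tau_0=0,\qquad\tau_1=1.5,\qquad\tau_2=2.2,\qquad\tau_\ell=1.3+\ell/2\quad(\ell\ge3),
\]
and let $\ell(t)=\max\{\ell:\tau_\ell\le t\}$. Let $L_t$ be a nonnegative integer random variable with
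\[
\Pr[L_t\ge\ell]=p_\ell(t):=\min\{1,e^{t-\tau_\ell}\}.
\]
Thus $L_t\ge\ell(t)$ always. The algorithm never samples $L_t$. It only averages over it.

\medskip
\begin{algorithm}[H]
\caption{Rounding for $k$ boxes}\label{alg:k}
\KwIn{$x\in X\cap(0,1)^n$}
Start at $t=0$ with $O=\emptyset$\\
Open each $j\in U$ at rate $h_j=x_j/\E[a_j(KL_t)]$, computed from the current $t$ and $O$\\
Stop as soon as $\kappa+K\ell(t)\ge\Lambda$, and select the $k$ cheapest boxes of $O$
\end{algorithm}
\medskip

This can be simulated in time polynomial in $n$ and $M$. Between openings and within an interval $[\tau_\ell,\tau_{\ell+1})$, each $1/h_j$ is affine in $e^t$, so the next opening can be sampled in closed form. All guesses $K\ell$ with $\ell>M$ exceed $kM$. By Lemma~\ref{lem:structure} they give the same coefficients, so only $O(M)$ levels and intervals matter.

\begin{theorem}\label{thm:k}
In every scenario, Algorithm~\ref{alg:k} has expected cost at most $\frac32(K+V)$.
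\end{theorem}

\begin{proof}
Let $v=V/K$, and consider the averaged potential
\[
\Pi(t,O)=\E\,\Psi(O,KL_t)=\Psi(O,0)+\sum_{\ell\ge1}p_\ell(t)\big(\Psi(O,K\ell)-\Psi(O,K(\ell-1))\big).
\]
It starts at $\Pi(0,\emptyset)=K\sum_{\ell\ge0}e^{-\tau_\ell}$. By Lemma~\ref{lem:structure}(c), it equals the cost paid when the algorithm stops. We bound its drift by a quantity that does not depend on $O$.

Fix a state $(t,O)$ in which the algorithm has not stopped. Put
\[
u=\kappa/K\in[0,1],\qquad w=(\Lambda-\kappa)/K\in(\ell(t),\infty],\qquad S(y)=\Pr[L_t>y].
\]
Then $S=p_\ell(t)$ on $[\ell-1,\ell)$, and $S=1$ on $(-\infty,\ell(t))$. Integrals of $S$ below are signed.

\emph{The clock.} The right derivative of $p_\ell$ is $p_\ell$ for $\ell>\ell(t)$, and it is $0$ otherwise. The map $y\mapsto\Psi(O,Ky)$ is $K$-Lipschitz, and it is constant for $y\ge w$. Hence
\[
\partial_t\Pi(t,O)\le K\int_{\ell(t)}^{w}S(y)\,dy .
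\]

\emph{The openings.} By Lemma~\ref{lem:drift},
\[
\sum_{j\in U}h_j\big(\Pi(t,O+j)-\Pi(t,O)\big)
\le K\Big(u-\E\big[(\min\{L_t,w\}-(v-u))^+\big]\Big)
\le K\Big(u-\int_{v-u}^{w}S(y)\,dy\Big).
\]
The last step is an equality if $v-u\le w$. Otherwise the expectation is zero and the integral is negative.

When we add the two bounds, $w$ cancels. Since $S\le1$ and $u\le1$, the total drift is at most
\[
K\Big(u+\int_{\ell(t)}^{v-u}S(y)\,dy\Big)\le K\,D(t,v),
\qquad\text{where } D(t,v)=\Big(1+\int_{\ell(t)}^{v-1}S(y)\,dy\Big)^+ .
\]

The rates lie in $[x_j,\,x_j/(1-x_j)]$ and $\ell(t)\to\infty$, so the stopping time $\theta$ is finite almost surely. Apply Dynkin's formula up to time $\min\{\theta,t\}$ and let $t\to\infty$. As $\Pi\ge0$, Fatou's lemma bounds the expected cost by $K\,C(v)$, where
\[
C(v)=\sum_{\ell\ge0}e^{-\tau_\ell}+\int_0^\infty D(t,v)\,dt .
\]

It remains to show that $C(v)\le\frac32(1+v)$. For $v\le\ell(t)+1$ we have $D(t,v)=(v-\ell(t))^+$, and $S$ is constant between consecutive integers. So $D(t,\cdot)$ is affine between consecutive integers, and so is $C$. We may therefore assume that $v$ is an integer. Then
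\[
D(t,v)=\mathbf 1\{t<\tau_v\}+\sum_{\ell=1}^{v-1}e^{t-\tau_\ell}\,\mathbf 1\{t<\tau_\ell\}.
\]
Integrating gives, for $v\ge1$ and also for $v=0$,
\[
C(v)=v+\tau_v+\sum_{\ell\ge v}e^{-\tau_\ell}.
\]
We have $e^{-\tau_1}<0.224$, $e^{-\tau_2}<0.111$, and $\sum_{\ell\ge3}e^{-\tau_\ell}=e^{-2.8}/(1-e^{-1/2})<0.155$. Therefore
\[
C(0)<1.49,\qquad C(1)<2.99,\qquad C(2)<4.47,\qquad C(v)<\tfrac32v+1.46\quad(v\ge3).
\]
Each of these is below $\frac32(1+v)$.
\end{proof}

\subsection{Choosing $1$ Box}\label{sec:one}

For $k=1$ all coefficients $a_j$ equal $1$. The opening rates then do not depend on what has been seen, and we can analyze the stopping rule more sharply. Let
\[
G(t)=\min\{\,1+0.3\,e^t,\ \ 4.69+0.095\,e^t\,\},\qquad\tau(y)=\min\{t\ge0:G(t)\ge y\}.
\]

\begin{algorithm}[H]
\caption{Rounding for $1$ box}\label{alg:one}
\KwIn{$x\in X$}
Give each box $i$ an independent Poisson clock of rate $x_i$, and open it at its first ring\\
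Stop at the first time $t$ at which some opened box has value at most $K\,G(t)$\\
Select the cheapest opened box
\end{algorithm}

\begin{theorem}\label{thm:one}
For $k=1$ and every scenario, Algorithm~\ref{alg:one} has expected cost at most $1.3\,(K+V)$.
\end{theorem}

We use the following property of $G$, which is verified in section~\ref{app:curve} of the appendix.

\begin{lemma}\label{lem:curve}
Let $\Delta(y)=\sup_{s\ge0}e^{-s}(G(s)-y-1)$. For all $y\ge0$, we have $\Delta(y)>0$ and
\[
\tau(y)+e^{-\tau(y)}+\Delta(y)\le1.3+0.3\,y .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $\theta$ be the stopping time and $KZ$ the selected value. The clocks ring at total rate $K$, so by optional stopping the expected number of openings is at most $K\,\E\theta$. It suffices to show that $\E[\theta+Z]\le1.3\,(1+V/K)$.

Let $z$ attain $V$. Mark each ring of box $i$ independently with probability $z_i/x_i$. The marked rings form a Poisson process of rate $1$. Let $A$ be the time of the first one, and let $KY$ be the value of its box, so that $\E Y=V/K$. Let $s\in[0,\infty]$ be the time at which the algorithm would stop if only the unmarked rings occurred. The variables $A$, $Y$ and $s$ are independent.

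If $A>s$, the algorithm stops at time $s$, and $\theta+Z\le s+G(s)$. If $A\le s$, it sees the marked box, and $\theta+Z\le\max\{A,\tau(Y)\}+Y$.

Condition on $s$ and on $Y=y$, and write $\tau=\tau(y)$. If $s<\tau$, then $G(s)<y$, and both bounds are at most $\tau+y$. If $s\ge\tau$, then
\[
\E\big[\max\{A,\tau\}\,\mathbf 1\{A\le s\}\big]=\tau+e^{-\tau}-(s+1)e^{-s}.
\]
The conditional expectation of $\theta+Z$ is then at most
\[
y+\tau+e^{-\tau}+e^{-s}(G(s)-y-1),
\]
where the last term is absent if $s=\infty$. In every case Lemma~\ref{lem:curve} bounds the conditional expectation by $1.3\,(1+y)$. Averaging over $Y$ proves the theorem.
\end{proof}

\section{Bandit Setting}\label{sec:bandit}

We now learn the fractional solution. As in~\cite{GT22}, each round is independently an \emph{exploration round} with some probability $\eta$. In such a round the learner opens every box.

\subsection{No Regret for $0/\infty$ Values}

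Let $S_r$ be the set of zeros in round $r$. Let $B^*$ be a smallest set with $|B^*\cap S_r|\ge k$ for all $r$, so that $\opt=T|B^*|$. The learner keeps a guess $q$ for $|B^*|$ and a list $\mathcal S$ of sets. These define the convex constraints
\begin{equation}\label{eq:constraints}
y\ge0,\qquad y(\boxes)\le q+\frac1T,\qquad\sum_{i\in S}\min\{1,y_i\}\ge k\quad\text{for all }S\in\mathcal S .
\end{equation}
Let $E_0\subseteq\mathbb R^n$ be the ball of radius $2\sqrt n$ about the origin, and let $R=\lfloor2n(n+1)\ln(4n^{3/2}T)\rfloor+1$.

\medskip
\begin{algorithm}[H]
\caption{No regret for $0/\infty$ values}\label{alg:online}
$q\leftarrow k$, \ $\mathcal S\leftarrow\{\boxes\}$, \ $E\leftarrow E_0$\\
\For{each round $r\in[T]$}{
\While{the center $y$ of $E$ violates~\eqref{eq:constraints}}{
Update $E$ by a central cut of the ellipsoid method\\
If this was the $R$-th cut for the current $q$, set $q\leftarrow q+1$ and $E\leftarrow E_0$
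}
$x_i\leftarrow\min\{1,y_i\}$ for all $i$\\
With probability $\eta$, open all boxes, and add $S_r$ to $\mathcal S$ if $x(S_r)<k$\\
Otherwise run Algorithm~\ref{alg:hint} on $x^\delta$ with $\delta=\frac1{2nkT}$ and $g=\frac1T$, reading $\infty$ as $2n$
}
\end{algorithm}

\begin{theorem}\label{thm:exact}
For every $k$ and values in $\{0,\infty\}$, Algorithm~\ref{alg:online} with $\eta=\min\{1,\sqrt{nR/T}\}$ satisfies
\[
1\text{-}\mathrm{Regret}(T)\le O\Big(n^{5/2}\sqrt{\log(nT)/T}\Big).
\]
\end{theorem}

\begin{proof}
When $q=|B^*|$, every point of the cube $\mathbf 1_{B^*}+[0,\frac1{nT}]^n\subseteq E_0$ satisfies~\eqref{eq:constraints}, so the cube stays inside $E$. A central cut multiplies the volume by at most $e^{-1/(2n+2)}$~\cite{GLS88}, and $E_0$ has volume at most $(4\sqrt n)^n$. After $R$ cuts the volume of $E$ would be smaller than that of the cube. Hence $q\le|B^*|$ throughout, and there are at most $nR$ cuts in total.

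Every round costs at most $n$. Indeed, Algorithm~\ref{alg:hint} stops before opening all boxes only if $\bar c\le\Lambda\le\kappa+g<2n$, which means that it has found $k$ zeros.

Call round $r$ a \emph{mistake} if $x(S_r)<k$. Whether it is a mistake is determined before its exploration coin is tossed. Each explored mistake, except possibly one in the last round, leads to a new cut. So the expected number of mistakes is at most $(nR+1)/\eta$.

In any other round $V(x,c^r)=0$, and~\eqref{eq:smooth} gives $V(x^\delta,c^r)\le g$. If the round is not explored, Theorem~\ref{thm:hint} bounds its expected cost by $K(x)+g\le|B^*|+2/T$. The total expected cost is therefore at most
\[
\opt+2+\eta nT+n(nR+1)/\eta .
\]
This gives the claim when $\eta<1$. When $\eta=1$, we have $T\le nR$, and the trivial bound $n$ on the average regret suffices.
\end{proof}

\subsection{General Values}

\begin{theorem}\label{thm:general}
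Let values lie in $[0,M]$. Let $\alpha=3/2$, or $\alpha=1.3$ if $k=1$. For every $\eta\in(0,1]$, there is a polynomial-time learner with
\[
\alpha\text{-}\mathrm{Regret}(T)\le\frac{\alpha nM}{\sqrt{\eta T}}+\eta n+\frac\alpha T .
\]
\end{theorem}

\begin{proof}
Write $f_r=f_{c^r}$. By~\eqref{eq:dual}, $f_r$ has at each point a subgradient with coordinates $1-(\sigma-c^r_i)^+$ for some $\sigma\in[0,M]$. Its norm is at most $M\sqrt n$.

The learner keeps a point $x_r\in X$. In an exploration round it computes such a subgradient $\nabla_r$ at $x_r$, and lets $x_{r+1}$ be the Euclidean projection of $x_r-\gamma\nabla_r/\eta$ onto $X$, where $\gamma=\sqrt{\eta/T}/M$. In any other round it keeps $x_{r+1}=x_r$, and runs Algorithm~\ref{alg:k} or~\ref{alg:one} on $x_r^\delta$ with $\delta=1/(kMT)$.

This is online gradient descent~\cite{Zin03} with unbiased subgradient estimates of second moment at most $nM^2/\eta$, on a set of diameter at most $\sqrt n$. Comparing with the indicator vector of the best fixed set gives
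\[
\E\sum_rf_r(x_r)\le\opt+\frac n{2\gamma}+\frac{\gamma TnM^2}{2\eta}=\opt+nM\sqrt{T/\eta}.
\]
An exploration round costs $n+W_{c^r}(\boxes)\le n+f_r(x_r)$. By Theorems~\ref{thm:k} and~\ref{thm:one} and by~\eqref{eq:smooth}, any other round has expected cost at most $\alpha(f_r(x_r)+1/T)$. Summing over the rounds proves the theorem.
\end{proof}

Taking $\eta=(M^2/T)^{1/3}$ for $T\ge M^2$ gives average $\alpha$-regret $O(nM^{2/3}T^{-1/3})$. Since $\opt\ge T$, taking $\eta=\varepsilon/n$ with $\varepsilon\in(0,1]$ gives average $(\alpha+\varepsilon)$-regret $O(n^{3/2}M/\sqrt{\varepsilon T})$.

\begin{corollary}[Against the best fixed set, bandit feedback]
There are polynomial-time learners that are
\begin{itemize}
\item no regret for \textbf{choosing $k$ boxes with $0/\infty$ values};
\item $3/2$-approximate no regret for \textbf{choosing $k$ boxes};
\item $1.3$-approximate no regret for \textbf{choosing $1$ box}.
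\end{itemize}
\end{corollary}

\section{A Lower Bound for Efficient Learners}\label{sec:lower}

For general values the factor cannot be removed.

\begin{theorem}\label{thm:lower}
Fix $k\ge1$ and $\beta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no learner running in time $\mathrm{poly}(n,T)$ guarantees $1.282\text{-}\mathrm{Regret}(T)\le\mathrm{poly}(n)\,T^{-\beta}$ for values in $[0,n]$. This holds even if the whole scenario is revealed after each round.
\end{theorem}

In the instance of~\cite{CGTTZ20}, which gives $1.278$, a fallback value is available in every box, and the searcher does not know whether a zero exists. We make the fallback value as hard to find as the zero. This costs the benchmark nothing, but it sometimes forces the searcher to continue past the time at which it would prefer to stop. The proof is in section~\ref{app:lower} of the appendix.

\appendix

\section{Proofs from section~\ref{sec:nohint}}\label{app:curve}

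\begin{proof}[Proof of Lemma~\ref{lem:curve}]
The two pieces of $G$ meet at $e^s=18$, where $G=6.4$. The function $e^{-s}(G(s)-y-1)$ equals $0.3-ye^{-s}$ on the first piece and $0.095+(3.69-y)e^{-s}$ on the second. The former is nondecreasing and the latter is monotone, so
\[
\Delta(y)=\max\{0.095,\ 0.3-y/18\}.
\]
If $y\le1.3$, then $\tau(y)=0$, and the claim follows from $\Delta(y)\le0.3$.

Otherwise let $u=e^{\tau(y)}>1$ and $H(u)=\ln u+1/u$. If $y\le6.4$, then $y=1+0.3u$, and the two terms of $\Delta$ require
\[
H(u)\le1.505+0.09\,u\qquad\text{and}\qquad H(u)\le\tfrac{61}{45}+\tfrac8{75}\,u .
\]
If $y>6.4$, then $y=4.69+0.095u$ and $\Delta(y)=0.095$, and we need
\[
H(u)\le2.612+0.0285\,u .
\]
The derivative $H'(u)=(u-1)/u^2$ increases on $[1,2]$ and decreases afterwards. So for $u_0>2$, the maximum of $H(u)-H'(u_0)u$ over $u\ge1$ is attained at $1$ or at $u_0$. This gives
\[
H(u)\le\max\Big\{1,\ \ln u_0-1+\frac2{u_0}\Big\}+\frac{u_0-1}{u_0^2}\,u .
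\]
For $u_0=10$, $8.25$ and $34.5$, the right side is at most
\[
1.503+0.09\,u,\qquad1.353+0.1066\,u,\qquad2.6+0.0282\,u,
\]
respectively. These imply the three required inequalities.
\end{proof}

\section{Proofs from section~\ref{sec:lower}}\label{app:lower}

We use Feige's hardness of covering, in the form used for \textsc{Min Sum Set Cover}.

\begin{theorem}[\cite{Fei98,FLT04}]\label{thm:feige}
For all constants $C,\varepsilon>0$, given a set system and an integer $N$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item \emph{Yes:} some $N$ sets cover all elements.
\item \emph{No:} for every $q\le CN$, any $q$ sets cover at most a fraction $1-(1-1/N)^q+\varepsilon$ of the elements.
\end{itemize}
\end{theorem}

Instances with $N$ below any fixed constant can be decided by enumeration. We may therefore assume that $N$ is as large as we wish. After adjusting $\varepsilon$, we may also assume that in the No case any $q\le CN$ sets leave a fraction at least $e^{-q/N}-\varepsilon$ uncovered.

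\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $C>4.5$. Create one box for each set, padding with empty sets so that $n\ge CN$. Add $k-1$ dummy boxes whose value is always $0$.

A scenario is drawn as follows. Choose elements $a$ and $b$ independently and uniformly. Independently, declare the round \emph{dry} with probability $p=2/9$. In a dry round, the sets containing $a$ have value $4.5N$, and the other sets have value $CN$. A round that is not dry is the same, except that the sets containing $b$ have value $0$.

\emph{Yes case.} Opening a cover together with the dummies has expected cost at most $N+k-1+4.5pN=2N+k-1$.

\emph{No case.} We bound the expected cost of an arbitrary strategy for one round, which we may take to be deterministic. It must select at least one box that is not a dummy. So it pays at least the number of sets it opens plus the smallest value among them.

Fix $a$, and let $tN$ be the number of sets opened in the dry round with this $a$. If $t>C$, or if none of these sets contains $a$, then the expected cost given $a$ is at least $pCN$. Otherwise the dry round costs at least $(t+4.5)N$. In a round that is not dry, the strategy opens the same sequence of sets until it meets one containing $b$. Its expected cost is then at least
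\[
\sum_{i=0}^{tN-1}(e^{-i/N}-\varepsilon)+4.5N(e^{-t}-\varepsilon)\ \ge\ N\big(1+3.5e^{-t}-2C\varepsilon\big).
\]
So the expected cost given $a$ is at least $N(F(t)-2C\varepsilon)$, where
\[
F(t)=p(t+4.5)+(1-p)(1+3.5e^{-t})=\frac{16}9+\frac29\big(t+e^{t_0-t}\big),\qquad t_0=\ln12.25 .
\]

Let $AN$ be the position of the first set containing $a$ in the dry run, with $A=\infty$ if there is none. If $A$ is finite, then $t\ge A$. The function $F$ is convex with its minimum at $t_0$. In all cases, then, the expected cost given $a$ is at least
\[
N\big(\min\{F(\max\{A,t_0\}),\ pC\}-2C\varepsilon\big).
\]
The minimum is nondecreasing in $A$, and it equals $pC$ for $A\ge C$.

Until it meets $a$, the dry run sees only the value $CN$ on sets, so it follows a sequence that does not depend on $a$. Hence $\Pr[A>y]\ge e^{-y}-\varepsilon$ for $0\le y\le C$. Let $A_0$ be exponential with mean $1$. The expected cost is at least
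\[
N\big(\E\min\{F(\max\{A_0,t_0\}),\ pC\}-3C\varepsilon\big).
\]
We have $\E\max\{A_0,t_0\}=t_0+e^{-t_0}$ and $\E\,e^{t_0-\max\{A_0,t_0\}}=1-e^{-t_0}/2$. As $C\to\infty$, the expectation in the last display therefore increases to
\[
2+\frac29\Big(\ln12.25+\frac2{49}\Big)>2.5658 .
\]
Fix $C$ large and then $\varepsilon$ small, so that every strategy has expected cost at least $2.5655N$.

\emph{The reduction.} Run the supposed learner on $T$ independent scenarios, where $T$ is polynomial in $n$ and makes its regret bound at most $1$. In the Yes case, its expected average cost is at most $1.282(2N+k-1)+1\le2.5645N$ for large $N$. In the No case it is at least $2.5655N$, since each scenario is independent of the past. Costs are polynomially bounded, so polynomially many independent runs distinguish the two cases with high probability. By Theorem~\ref{thm:feige}, $\mathrm{NP}\subseteq\mathrm{BPP}$.
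\end{proof}

\end{document}
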